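# TORSION OF THE VECTOR TRANSPORT AND THE RATE OF A NONMONOTONE BFGS METHOD FOR MULTIOBJECTIVE OPTIMIZATION ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonmonotone multiobjective BFGS method with a smooth isometric vector transport that satisfies the locking condition, and with averaging weights bounded away from one. We consider runs that converge, with vanishing steps, to a regular Pareto critical point. All such runs converge superlinearly if and only if the connection induced by the transport has vectorial torsion. Otherwise, in dimension $n$, there are problems with $n-1$ objectives and Hessians close to the identity on which every unit step is accepted, yet the convergence is linear with a factor arbitrarily close to one. This happens for two objectives on the sphere $S^3$. An upper bound shows that the slowdown is optimal up to a squared logarithm.

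2020 *Mathematics Subject Classification.* 65K05, 90C29, 90C53, 53B05.

*Key words and phrases.* Multiobjective optimization; nonmonotone line search; BFGS method; lower bound; vector transport; torsion.

## 1. Introduction

Problems with several competing objectives often have variables that lie on a manifold, such as rotations or orthonormal frames. Quasi-Newton methods for them must compare gradients in different tangent spaces, and they usually do so with an inexpensive vector transport in place of parallel transport. For one objective this substitution is well understood. Following work of Ring and Wirth [15], Huang, Gallivan and Absil [5] proved superlinear convergence of the Riemannian BFGS method, under convexity and smoothness assumptions, for isometric transports that satisfy their locking condition.

In $\mathbb R^n$, the multiobjective Newton method of [4] was followed by quasi-Newton methods [11] and by nonmonotone variants [8, 9] based on the line search of Zhang and Hager [19]. Prudente and Souza [13, 14] proved superlinear convergence of multiobjective BFGS methods on locally strongly convex problems, without assumptions on the generated matrices. On manifolds, Najafi and Hajarian [10] studied the convergence of a multiobjective BFGS method with Wolfe steps. Li and Krishan Lal [6] proposed a nonmonotone quasi-Newton method with retractions and isometric transports, and suggested BFGS updates for it. Their superlinear convergence theorem [6, Theorem 6.4] assumes, among other things, that the matrices are uniformly positive definite and satisfy a condition of Dennis–Moré type [3].

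In view of [5] and [13, 14], one would expect the BFGS update to make these assumptions unnecessary. In this paper we show that it does not, and we determine the transports for which it does. The individual gradients need not vanish at a Pareto critical point, so the torsion of the transport enters each secant equation at first order. These errors cancel in the weighted sum of the secant equations, but their squares accumulate in the BFGS matrices.

Our results concern smooth isometric transports with the locking condition (2.1), and the regular runs of Definition 4.1. First, if the averaging weights stay away from one, every regular run converges R-linearly with factor at most $1-c(\Gamma\log\Gamma)^{-2}$, where $\Gamma$ bounds the derivatives of the transported gradients (Theorem 5.1). Second, the convergence is then Q-superlinear if the torsion is vectorial, that is, if $\operatorname{Tor}(u,v)$ always lies in the span of $u$ and $v$ (Theorem 5.2). Third, for every other transport we construct problems with $\dim M-1$ objectives, and open sets of starting points, for which the factor is at least $1-K\Gamma^{-2}$ (Theorem 6.4). This is our main result. In particular, with a second-order retraction and a path-independent transport, both of which are assumed in [6], superlinear convergence of BFGS can be guaranteed only on flat manifolds. Recent lower bounds for scalar BFGS concern the Q-order [7] or nonsmooth functions [21]. We know of no earlier example in which a smooth isometric locking transport destroys superlinear convergence.

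Section 2 introduces the torsion of a transport, and Section 3 collects facts about the subproblem and the update. Section 4 states the algorithm. The upper bounds are proved in Section 5. Section 6 contains the lower bound and examples on Lie groups and Stiefel manifolds.

## 2. Preliminaries from Riemannian geometry

Let $M$ be a Riemannian manifold of dimension $n$, with distance $d$ and Levi-Civita connection $\nabla$. Smooth means $C^\infty$. We fix a smooth retraction $R:TM\to M$ and an associated smooth isometric vector transport $\mathcal T$; see [1]. Thus $R_x(0)=x$, $DR_x(0)=\mathrm{id}$, and $\mathcal T_v:T_xM\to T_{R_x(v)}M$ is a linear isometry with $\mathcal T_0=\mathrm{id}$. We assume throughout that, for every $x$,

$$\mathcal T_vv=DR_x(v)[v]+O(\|v\|^3)\qquad\text{as }v\to0\text{ in }T_xM. \tag{2.1}$$

**Remark 2.1.** Without the error term, (2.1) is the locking condition of [5] with scaling factor one. In [6, Remark 2.6] it is printed as $\mathcal T_v\xi=DR_x(v)[\xi]$ for all $\xi$. That form makes $R_x$ a local isometry and so forces $M$ to be flat. We require only the case $\xi=v$, as in [5], in order to include curved manifolds.

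For a vector field $Y$ and $v\in T_xM$, put

$$\widetilde\nabla_vY=\frac{d}{dt}\Big|_{t=0}\mathcal T_{tv}^{-1}Y(R_x(tv)).$$

This standard construction (see, e.g., [16, Section 4]) gives an affine connection. It is compatible with the metric because $\mathcal T$ is isometric.

**Definition 2.2.** The *torsion* of $\mathcal T$ is the tensor $\operatorname{Tor}(X,Y)=\widetilde\nabla_XY-\widetilde\nabla_YX-[X,Y]$. It is *vectorial at* $x$ if $\operatorname{Tor}(u,v)\in\operatorname{span}\{u,v\}$ for all $u,v\in T_xM$.

Such connections are also called semi-symmetric [18]. The condition is automatic for $n\le2$.

For a smooth function $f$ with gradient $g$, let $H_f(x)$ be the Hessian of $f\circ R_x$ at $0$, and let $J_f(x)v=\widetilde\nabla_vg$. Locally uniformly in $x$,

$$f(R_x(v))=f(x)+\langle g(x),v\rangle+\tfrac12\langle H_f(x)v,v\rangle+O(\|v\|^3), \tag{2.2}$$

$$\mathcal T_v^{-1}g(R_x(v))-g(x)=J_f(x)v+O(\|v\|^2). \tag{2.3}$$

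**Lemma 2.3.** For all $u,v\in T_xM$,

$$\langle J_f(x)u,v\rangle=\langle H_f(x)u,v\rangle-\tfrac12\langle g(x),\operatorname{Tor}(u,v)\rangle. \tag{2.4}$$

*Proof.* By (2.1), $\frac d{dt}f(R_x(tv))=\langle\mathcal T_{tv}^{-1}g(R_x(tv)),v\rangle+O(t^2)$. Differentiation at $t=0$ shows that $H_f$ is the symmetric part of $J_f$. Compatibility with the metric gives $\langle J_fX,Y\rangle=X(Yf)-(\widetilde\nabla_XY)f$. Hence $\langle J_fX,Y\rangle-\langle J_fY,X\rangle=-\langle g,\operatorname{Tor}(X,Y)\rangle$. □

A retraction is of *second order* if the curves $t\mapsto R_x(tv)$ have zero acceleration at $t=0$. In this case $H_f=\operatorname{Hess}f$ [1, Section 5.5]. We call $\mathcal T$ *path independent* if $\mathcal T_v=L(x,R_x(v))$ for a smooth family of isometries $L(x,y):T_xM\to T_yM$ with $L(x,z)=L(y,z)L(x,y)$.

**Lemma 2.4.** Let $R$ be of second order. Then the torsion is vectorial everywhere if and only if $\widetilde\nabla=\nabla$. If $\mathcal T$ is also path independent, this is possible only when $M$ is flat.

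*Proof.* Let $E(u,v)=\widetilde\nabla_uv-\nabla_uv$ be the difference tensor. Both connections are metric, so $E(u,\cdot)$ is skew-adjoint. Since $H_f=\operatorname{Hess}f$, (2.4) gives $\langle E(v,g),v\rangle=0$ for all $g$ and $v$. Thus $E(v,v)=0$, and $\operatorname{Tor}(u,v)=2E(u,v)$ is orthogonal to both $u$ and $v$. This proves the first assertion. If $\mathcal T$ is path independent, the fields $y\mapsto L(x,y)\xi$ are $\widetilde\nabla$-parallel and span every tangent space. So $\widetilde\nabla$ has zero curvature. □

## 3. Auxiliary results

We minimize a smooth map $F=(f_1,\dots,f_m):M\to\mathbb R^m$ in the Pareto sense. Write $g_i=\operatorname{grad}f_i$, $H_i=H_{f_i}$ and $J_i=J_{f_i}$, and let $\Sigma$ be the unit simplex of $\mathbb R^m$.

**Definition 3.1.** A point $x^*$ is *Pareto critical* if $\sum_i\lambda_i^*g_i(x^*)=0$ for some $\lambda^*\in\Sigma$. It is *regular* if, in addition, $\lambda^*$ is unique, all $\lambda_i^*$ are positive, and all $H_i(x^*)$ are positive definite.

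Given symmetric positive definite operators $B_i$ on $T_xM$, let $v$ and $\tau$ be the solution and the value of

$$\min_{v\in T_xM}\ \max_i\ \big\{\langle g_i(x),v\rangle+\tfrac12\langle B_iv,v\rangle\big\}. \tag{3.1}$$

The KKT conditions provide a multiplier $\lambda'\in\Sigma$ with

$$\sum_i\lambda_i'(g_i(x)+B_iv)=0,\qquad \tau=-\tfrac12\sum_i\lambda_i'\langle B_iv,v\rangle, \tag{3.2}$$

$$\langle g_i(x),v\rangle+\tfrac12\langle B_iv,v\rangle\le\tau,\quad\text{with equality if }\lambda'_i>0. \tag{3.3}$$

In particular, $\tau<0$ unless $x$ is Pareto critical. Averaging (3.3) gives

$$\tfrac12\sum_i\lambda_i\langle B_iv,v\rangle\le\Big\|\sum_i\lambda_ig_i(x)\Big\|\,\|v\|\qquad\text{for every }\lambda\in\Sigma. \tag{3.4}$$

We denote the BFGS update by

$$\mathcal U(B,s,y)=B-\frac{Bss^TB}{\langle Bs,s\rangle}+\frac{yy^T}{\langle s,y\rangle}.$$

It preserves positive definiteness when $\langle s,y\rangle>0$. The next result is due to Byrd and Nocedal.

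**Lemma 3.2** ([2, Theorem 3.2]). Let $B_0$ and $S$ be symmetric positive definite matrices, and let $B_{k+1}=\mathcal U(B_k,s_k,y_k)$, where $\langle s_k,y_k\rangle>0$. If $\sum_k\|y_k-Ss_k\|/\|s_k\|<\infty$, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and $\|(B_k-S)s_k\|/\|s_k\|\to0$.

## 4. Nonmonotone BFGS algorithm

The following is [6, Algorithm 1] with zero stopping tolerance and with the Riemannian BFGS update of [5].

**Algorithm 1.**

- Choose $\sigma,\beta\in(0,1)$, $\eta_{\max}\in[0,1]$ and $x_0\in M$. Set $Q_0=1$, $C_i^0=f_i(x_0)$, $B_{i,0}=I$ and $k=0$.
- **while** $x_k$ is not Pareto critical **do**
  - Solve (3.1) at $x_k$ with the operators $B_{i,k}$, obtaining $v_k$, $\tau_k$ and a multiplier $\lambda^k$.
  - Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f_i(R_{x_k}(\alpha v_k))\le C_i^k+\sigma\alpha\tau_k$ for all $i$.
  - Set $s_k=\alpha_kv_k$, $x_{k+1}=R_{x_k}(s_k)$ and $y_{i,k}=\mathcal T_{s_k}^{-1}g_i(x_{k+1})-g_i(x_k)$.
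  - If $\langle s_k,y_{i,k}\rangle>0$, set $B_{i,k+1}=\mathcal T_{s_k}\,\mathcal U(B_{i,k},s_k,y_{i,k})\,\mathcal T_{s_k}^{-1}$. Otherwise take any symmetric positive definite $B_{i,k+1}$.
  - Choose $\eta_k\in[0,\eta_{\max}]$. Set $Q_{k+1}=\eta_kQ_k+1$ and $C_i^{k+1}=(\eta_kQ_kC_i^k+f_i(x_{k+1}))/Q_{k+1}$. Increase $k$ by one.
- **end while**

By induction, the line search is finite and

$$f_i(x_k)\le C_i^k,\qquad Q_{k+1}(C_i^k-C_i^{k+1})=C_i^k-f_i(x_{k+1})\ge\sigma\alpha_k|\tau_k|. \tag{4.1}$$

If $\eta_{\max}<1$, then also $1\le Q_k\le1/(1-\eta_{\max})$.

**Definition 4.1.** A *regular run* is an infinite run of Algorithm 1 in which $s_k\to0$ and $x_k$ converges to a regular Pareto critical point $x^*$. Its *R-factor* is $\limsup_kd(x_k,x^*)^{1/k}$.

The requirement $s_k\to0$ excludes long steps that return close to their starting point, for instance around a closed geodesic.

## 5. Convergence analysis

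We first prove a linear rate that holds for any torsion. The proof adapts the trace and determinant argument of Powell [12] and of Byrd and Nocedal [2].

**Theorem 5.1.** Let $\eta_{\max}<1$ and consider a regular run. Let $h\ge1$ and $\Gamma\ge2$ satisfy $h^{-1}I\preceq H_i(x^*)\preceq hI$ and $\|J_i(x^*)\|\le\Gamma$ for all $i$. Then the R-factor is at most $1-c(\Gamma\log\Gamma)^{-2}$, where $c>0$ depends only on $\sigma$, $\beta$, $\eta_{\max}$ and $h$.

*Proof.* Below, $c$ and $K$ denote positive constants that depend only on these four numbers. By (2.2)–(2.4), after discarding finitely many iterations we have

$$\langle s_k,y_{i,k}\rangle\ge\|s_k\|^2/(2h),\qquad\|y_{i,k}\|\le2\Gamma\|s_k\|,$$

and, for all $\xi$ in a ball of fixed radius,

$$\frac{\|\xi\|^2}{4h}\le f_i(R_{x_k}(\xi))-f_i(x_k)-\langle g_i(x_k),\xi\rangle\le h\|\xi\|^2. \tag{5.1}$$

First, we find many iterations at which the matrices are well behaved. Put $u_k=v_k/\|v_k\|$ and

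$$q_{i,k}=\langle B_{i,k}u_k,u_k\rangle,\qquad p_{i,k}=\|B_{i,k}u_k\|^2/q_{i,k},$$

so that $q_{i,k}\le\|B_{i,k}u_k\|\le p_{i,k}$. Let $q_k$ and $p_k$ be their averages with weights $\lambda_i^*$. Since the transport is isometric,

$$\operatorname{tr}B_{i,k+1}\le\operatorname{tr}B_{i,k}-p_{i,k}+8h\Gamma^2,\qquad\det B_{i,k+1}\ge\frac{\det B_{i,k}}{2hq_{i,k}}.$$

The traces grow at most linearly, so the determinants grow at most polynomially. Using the concavity of the logarithm and $\log3>1$, we obtain for all large $N$

$$\sum_{k<N}q_k\le\sum_{k<N}p_k\le9h\Gamma^2N,\qquad\sum_{k<N}\log(6hq_k)\ge N.$$

Let $\theta N$ be the number of $k<N$ with $6hq_k\ge1$. Jensen's inequality over these indices gives

$$1\le\theta\log(54h^2\Gamma^2/\theta)\le\theta\log(54h^2\Gamma^2)+1/e,$$

so $\theta\ge c/\log\Gamma$. At most $\theta N/2$ indices $k<N$ have $p_k>18h\Gamma^2/\theta$. Hence the set

$$\mathcal G=\{k:\ 6hq_k\ge1,\ p_k\le K\Gamma^2\log\Gamma\}$$

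has lower density at least $c/\log\Gamma$.

Second, let $k\to\infty$ in $\mathcal G$. By (3.4) with $\lambda=\lambda^*$, we have $v_k\to0$. The vectors $B_{i,k}u_k$ are bounded, so (3.2) gives $G_k:=\sum_i\lambda_i^kg_i(x_k)\to0$. Since $\lambda^*$ is unique, $\lambda^k\to\lambda^*$. Thus $\lambda_i^*/2\le\lambda_i^k\le2\lambda_i^*$ for large $k\in\mathcal G$. For these $k$, (3.2) and the Cauchy–Schwarz inequality give

$$|\tau_k|\ge\frac{\|v_k\|^2}{24h},\qquad\|G_k\|^2\le\Big(\sum_i\lambda_i^k\sqrt{p_{i,k}q_{i,k}}\Big)^2\|v_k\|^2\le4p_k|\tau_k|. \tag{5.2}$$

By (3.3), (4.1) and (5.1), $f_i(R_{x_k}(\alpha v_k))\le C_i^k+\alpha(1-24h^2\alpha)\tau_k$ for $0\le\alpha\le1$. Therefore $\alpha_k\ge\beta(1-\sigma)/(24h^2)$.

Finally, we estimate the decrease of the reference values. By (4.1) and the boundedness of $Q_k$, the sequence $C_i^k$ decreases to $f_i(x^*)$. Put $r_k=d(x_k,x^*)$ and

$$\Delta_k=\sum_i\lambda_i^*(C_i^k-f_i(x^*)),\qquad S_k=\sum_i\lambda_i^*(C_i^k-f_i(x_k))\ge0.$$

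Taylor expansion of $\sum_i\lambda_i^*f_i$ at $x^*$ and (4.1) give, for all large $k$,

$$cr_k^2\le\Delta_k-S_k\le Kr_k^2,\qquad S_k+\alpha_k|\tau_k|\le K(\Delta_{k-1}-\Delta_{k+1}). \tag{5.3}$$

Write $x^*=R_{x_k}(\xi_k)$ with $\|\xi_k\|/r_k\to1$. For large $k\in\mathcal G$, average (5.1) with weights $\lambda_i^k$ and use $f_i(x^*)\le C_i^k$. This gives

$$\|\xi_k\|^2/(4h)\le2S_k+\|G_k\|\,\|\xi_k\|,$$

so $r_k^2\le K(S_k+\|G_k\|^2)$. Together with (5.2), (5.3) and the bound on $\alpha_k$, we get

$$\Delta_{k+1}\le\Delta_k\le K\Gamma^2\log\Gamma\,(\Delta_{k-1}-\Delta_{k+1}).$$

Thus $\Delta_{k+1}\le(1-c/(\Gamma^2\log\Gamma))\Delta_{k-1}$ for large $k\in\mathcal G$. The sequence $\Delta_k$ is nonincreasing, and at least half of the elements of $\mathcal G$ below $N$ have the same parity. Hence $\limsup_N\Delta_N^{1/N}\le\exp(-c(\Gamma\log\Gamma)^{-2})$. The theorem follows from $cr_k^2\le\Delta_k$. □

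**Theorem 5.2.** Let $\eta_{\max}<1$ and consider a regular run. If the torsion is vectorial at $x^*$, then $\alpha_k=1$ for all large $k$, and $d(x_{k+1},x^*)/d(x_k,x^*)\to0$.

*Proof.* Since $s_k\to0$, we have $d(x_k,x_{k+1})/\|s_k\|\to1$. By Theorem 5.1, $r_k$ and $\|s_k\|$ are $O(\theta^k)$ for some $\theta<1$.

Carry an orthonormal basis along the run by the maps $\mathcal T_{s_k}$. In a smooth orthonormal frame near $x^*$ these maps are $I+O(\theta^k)$. So the bases converge, with error $O(\theta^k)$, to an orthonormal basis at $x^*$. We write all vectors and operators in these bases. For large $k$,

$$B_{i,k+1}=\mathcal U(B_{i,k},s_k,y_{i,k}),\qquad y_{i,k}=g_i(x_{k+1})-g_i(x_k)=J_i(x^*)s_k+O(\theta^k\|s_k\|).$$

The numbers $\langle g_i(x_k),u_k\rangle$ are negative, and their average with the positive weights $\lambda_i^*$ is $O(\theta^k)$. Hence $\langle g_i(x^*),u_k\rangle=O(\theta^k)$ for each $i$.

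The torsion is vectorial, so (2.4) shows that the bilinear forms of $J_i(x^*)$ and $H_i(x^*)$ agree on $g_i(x^*)^\perp$. Consequently there is a symmetric positive definite matrix $\widehat H_i$ with

$$\widehat H_iu=J_i(x^*)u\qquad\text{for all }u\perp g_i(x^*).$$

Indeed, if $g_i(x^*)=0$, take $\widehat H_i=H_i(x^*)$. Otherwise use an orthonormal basis whose last vector is parallel to $g_i(x^*)$. Symmetry and the required identity determine every entry of $\widehat H_i$ except the last diagonal one. The leading block is positive definite, so it suffices to take that entry large.

It follows that $y_{i,k}=\widehat H_is_k+O(\theta^k\|s_k\|)$. By Lemma 3.2, the matrices $B_{i,k}$ and their inverses are bounded, and $(B_{i,k}-J_i(x^*))u_k\to0$. In particular, $v_k\to0$ by (3.4), and $|\tau_k|/\|v_k\|^2$ is bounded away from zero. By (2.2), (2.4) and (3.3),

$$f_i(R_{x_k}(v_k))-f_i(x_k)\le\tau_k+o(\|v_k\|^2)\le\sigma\tau_k$$

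for large $k$, so $\alpha_k=1$. Then (3.2) gives

$$\sum_i\lambda_i^kg_i(x_{k+1})=\sum_i\lambda_i^k(y_{i,k}-B_{i,k}v_k)=o(\|v_k\|).$$

Applying (3.4) at $x_{k+1}$ with $\lambda=\lambda^k$, we obtain $\|v_{k+1}\|=o(\|v_k\|)$. Hence $r_{k+1}\le\sum_{j>k}d(x_j,x_{j+1})=o(\|v_k\|)$, while $r_k\ge d(x_k,x_{k+1})-r_{k+1}=(1+o(1))\|v_k\|$. □

**Remark 5.3.** In Euclidean space with its usual retraction and transport, Theorem 5.2 is a nonmonotone counterpart, at regular points, of the results of [13, 14], which also rest on [2]. For $m=1$ the proof does not use the torsion hypothesis, because $g_1(x^*)=0$. This agrees with [5].

## 6. Failure of local superlinear convergence

In this section we show that the torsion hypothesis cannot be weakened. We first analyze an iteration in the plane, and then show that Algorithm 1 follows it.

Let $m\ge2$ and $\kappa\ge2$. Define $\nu\in(0,1/5)$ by $\kappa^2=\nu(1-\nu)/(1-5\nu)$, and put

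$$\lambda_m=\nu,\quad\omega_m=-2\kappa,\qquad\lambda_i=\frac{1-\nu}{m-1},\quad\omega_i=\frac{2\kappa\nu}{1-\nu}\quad(i<m). \tag{6.1}$$

Then $\sum_i\lambda_i\omega_i=0$ and $\sum_i\lambda_i\omega_i^2=\kappa^2-\nu$. As $\kappa\to\infty$, we have $\nu\to1/5$ and $\omega_i/\kappa\to1/2$ for $i<m$.

A *state* is a list $(w,A_1,\dots,A_m)$ of a nonzero vector in $\mathbb R^2$ and symmetric $2\times2$ matrices. We associate with it

$$\bar A=\sum_i\lambda_iA_i,\quad s=-\bar A^{-1}w,\quad q_i=\frac{\langle A_is,s\rangle}{\|s\|^2},\quad\bar q=\sum_i\lambda_iq_i,\quad\rho=\frac{\|w+s\|}{\|w\|}.$$

The state is *admissible* if $\bar A$ is positive definite, all $q_i>0$ and $\rho>0$. Its successor is then

$$w^+=w+s,\qquad A_i^+=\mathcal U(A_i,s,s+\omega_is^\perp), \tag{6.2}$$

where $(s^1,s^2)^\perp=(-s^2,s^1)$. Note that the average satisfies the unperturbed secant equation $\bar A^+s=s$.

The *shape* $Z\in\mathbb R^{3m}$ of a state is the list of the matrices $A_i$ written in the basis $(w,w^\perp)/\|w\|$. The rule (6.2) commutes with rotations and with multiplication of $w$ by a nonzero number. Hence $q_i$, $\bar q$ and $\rho$ depend only on the shape, and (6.2) induces a smooth map $\Phi$ on the open set of admissible shapes. Let $\iota(\gamma,D_1,\dots,D_m)$ denote the shape of the state

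$$A_i=\begin{pmatrix}1&\omega_i\\ \omega_i&\omega_i^2+D_i\end{pmatrix},\qquad w=(\gamma,\mu),\qquad\mu=\sum_i\lambda_i(\omega_i^2+D_i). \tag{6.3}$$

**Lemma 6.1.** For large $\kappa$, the orbit $Z_1=\iota(\kappa,1,\dots,1)$, $Z_{k+1}=\Phi(Z_k)$ is well defined. It converges to an admissible fixed point $Z_*$ at which the derivative of $\Phi$ has spectral radius less than one. As $\kappa\to\infty$, uniformly along the orbit,

$$q_i\to\tfrac94\ \ (i<m),\qquad q_m\to1,\qquad\bar q\to2,\qquad\kappa^2(1-\rho)\to\tfrac32. \tag{6.4}$$

*Proof.* First, we reduce (6.2) to a scalar recursion. For any admissible state, the matrix of $A_i-A_iss^TA_i/\langle A_is,s\rangle$ in the basis $(s,s^\perp)/\|s\|$ is $\operatorname{diag}(0,\det A_i/q_i)$. In this basis, $A_i^+$ therefore has the form (6.3), with $D_i^+=\det A_i/q_i$.

For the state (6.3) itself, $\bar A=\operatorname{diag}(1,\mu)$, $s=-(\gamma,1)$ and $w^+=(0,\mu-1)$. The coordinates of $w^+$ in the new basis are proportional to $(1,\gamma)$. So the successor has shape $\iota(\gamma^+,D_1^+,\dots,D_m^+)$, where

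$$q_i=\frac{(\gamma+\omega_i)^2+D_i}{1+\gamma^2},\qquad D_i^+=\frac{D_i}{q_i},\qquad\gamma^+=\frac{\mu^+}{\gamma},\qquad\rho=\frac{|\mu-1|}{\sqrt{\gamma^2+\mu^2}}. \tag{6.5}$$

By (6.1), this recursion has the fixed point $\gamma=\kappa$, $D_m=1$, $D_i=0$ for $i<m$, at which $\mu=\kappa^2$. Let $Z_*$ be its shape.

Second, we show that the orbit converges to this point. Put

$$\varepsilon=\kappa^{-2},\quad a=\frac1{1+\varepsilon},\quad z=\log D_m,\quad\ell=\log\frac\gamma\kappa,\quad X=(z,\varepsilon^{-1/3}\ell),\quad D=\max_{i<m}D_i.$$

Assume $\|X\|\le1$ and $0\le D_i\le1$ for $i<m$. For small $\varepsilon$, the state is admissible and $q_i\ge2$ for $i<m$, so $D^+\le D/2$. Moreover, with absolute implied constants,

$$z^+=z-\log\frac{(2-e^\ell)^2+\varepsilon e^z}{e^{2\ell}+\varepsilon}=a(z+4\ell)+O(\ell^2+\varepsilon z^2),$$

$$\ell^+=-\ell+\log\Big(1+\varepsilon\nu(e^{z^+}-1)+\varepsilon\sum_{i<m}\lambda_iD_i^+\Big)=-\ell+\varepsilon\nu z^++O\big(\varepsilon(z^+)^2+\varepsilon D\big).$$

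In the first line we used that every second derivative involving $z$ is $O(\varepsilon)$. Thus

$$X^+=\Lambda X+O\big(\varepsilon^{2/3}(\|X\|^2+D)\big),\qquad\Lambda=\begin{pmatrix}a&4a\varepsilon^{1/3}\\ \nu a\varepsilon^{2/3}&-1+4\nu a\varepsilon\end{pmatrix}.$$

As $\varepsilon\to0$, the matrix $\Lambda$ tends to $\operatorname{diag}(1,-1)$. It therefore has real eigenvalues $t_\pm\to\pm1$, with unit eigenvectors tending to the standard basis. Its characteristic polynomial is $t^2+a\varepsilon(1-4\nu)t-a$. Evaluation at $\pm1$ gives

$$(1-t_+)(1-t_-)=a\varepsilon(2-4\nu),\qquad(1+t_+)(1+t_-)=4\nu a\varepsilon.$$

Hence $(1-t_+)/\varepsilon\to3/5$ and $(1+t_-)/\varepsilon\to2/5$, so $|t_\pm|\le1-\varepsilon/3$ for small $\varepsilon$.

Let $\|\cdot\|_*$ be the Euclidean norm of the coordinates in the eigenbasis. For small $\varepsilon$ it is within a factor two of $\|\cdot\|$. There is thus an absolute constant $K$ with

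$$\|X^+\|_*\le(1-\varepsilon/3)\|X\|_*+K\varepsilon^{2/3}(\|X\|_*^2+D).$$

Put $V=\|X\|_*+4K\varepsilon^{2/3}D$. Initially $V=4K\varepsilon^{2/3}$. If $V\le4K\varepsilon^{2/3}$ and $\varepsilon$ is small, then $\|X\|\le1$, $D\le1$ and $K\varepsilon^{2/3}\|X\|_*\le\varepsilon/12$. Therefore

$$V^+\le(1-\varepsilon/4)\|X\|_*+3K\varepsilon^{2/3}D\le(1-\varepsilon/4)V.$$

So the orbit is well defined, converges to $Z_*$, and satisfies $X=O(\varepsilon^{2/3})$ throughout. The limits (6.4) now follow from (6.5).

Finally, the Jacobian of (6.5) at the fixed point is block triangular, with eigenvalues $t_\pm$ and $1/q_i$ for $i<m$. By the first part of the proof, $\Phi=\iota\circ\psi$ near $Z_*$, where the smooth map $\psi$ reads off $\gamma^+$ and the $D_i^+$, and $\psi\circ\iota$ is the recursion (6.5). The derivatives of $\iota\circ\psi$ and $\psi\circ\iota$ at the corresponding fixed points have the same nonzero eigenvalues. □

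Fix $\sigma\in(0,1)$. By (6.4), for large $\kappa$ the closure of the orbit has a compact neighborhood $\mathcal K$ of admissible shapes on which

$$q_i\ge\sigma\ \text{ for all }i,\qquad\bar q\ge\tfrac32,\qquad\tfrac54\le\kappa^2(1-\rho)\le\tfrac74. \tag{6.6}$$

From now on $\kappa$ and $\mathcal K$ are fixed, and implied constants may depend on them.

**Lemma 6.2.** There is $\delta_*>0$ such that every finite sequence of shapes with $\|Z_1'-Z_1\|\le\delta_*$ and $\|Z'_{k+1}-\Phi(Z'_k)\|\le\delta_*$ remains in $\mathcal K$.

*Proof.* In a suitable norm, $\Phi$ is a contraction on a closed ball in $\mathcal K$ centered at $Z_*$. For small $\delta_*$, a perturbed sequence that enters this ball cannot leave it. The exact orbit reaches the interior of the ball after finitely many steps, and continuity of $\Phi$ controls those steps. □

Next, we construct the objectives. Suppose that the torsion is not vectorial at $\bar x$. Then $n\ge3$, and we set $m=n-1$. Choose an orthonormal basis $e_1,\dots,e_n$ of $T_{\bar x}M$ with $\operatorname{Tor}(e_1,e_2)\notin\Pi:=\operatorname{span}\{e_1,e_2\}$. Let $\pi$ be the orthogonal projection onto $\Pi$, and put

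$$\xi=-\tfrac12(I-\pi)\operatorname{Tor}(e_1,e_2)\ne0.$$

The space $\Pi^\perp\cap\xi^\perp$ has dimension $m-2$. In its unit ball choose affinely independent points $\zeta_1,\dots,\zeta_{m-1}$ with sum zero, and put $\zeta_m=0$. The vectors

$$\bar g_i=\omega_i\xi/\|\xi\|^2+\zeta_i\in\Pi^\perp$$

are affinely independent and satisfy $\sum_i\lambda_i\bar g_i=0$.

Use $R_{\bar x}$ and the basis $(e_j)$ to define coordinates $x=(x^1,\dots,x^n)$, so that $\bar x=0$. Take any smooth functions $f_i^0$ and $P$ on $M$ with

$$f_i^0(x)=\text{const}+\langle\bar g_i,x\rangle+\tfrac12\|x\|^2+O(\|x\|^3),\qquad P(x)=P_1(x^1)^3+P_2(x^1)^2x^2+O(\|x\|^4),$$

and set $f_i=f_i^0+P$. The numbers $P_1,P_2$ will be chosen below. The point $\bar x$ is a regular Pareto critical point with $H_i(\bar x)=I$. By (2.4),

$$\pi J_i(\bar x)s=s+\omega_is^\perp\quad(s\in\Pi),\qquad\sum_i\lambda_iJ_i(\bar x)=I. \tag{6.7}$$

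Near $\bar x$, the $n-2$ differences $g_i-g_m$, $i<m$, are linearly independent and do not depend on $P$. Choose a smooth orthonormal frame, independent of $P$ and equal to $(e_j)$ at $\bar x$, whose last $n-2$ vectors have the same span as these differences. We write all tangent vectors in this frame. Then

$$w(x):=\pi g_i(x)$$

does not depend on $i$. There are smooth positive weights $\lambda(x)\in\Sigma$, with $\lambda(0)=\lambda$, such that $\sum_i\lambda_i(x)g_i(x)=w(x)$. Thus $w(x)$ is the shortest vector in the convex hull of the gradients. Since $\sum_i\lambda_ig_i$ vanishes at $0$, (6.7) gives $w(0)=0$ and $Dw(0)=\pi$. We also have

$$R_x(v)=x+v+O\big(\|v\|(\|x\|+\|v\|)\big),\qquad\mathcal T_v=I+O(\|v\|). \tag{6.8}$$

The next lemma compares one step of the algorithm with (6.2). It allows the full matrices to be large or nearly singular.

**Lemma 6.3.** There are $\bar\delta,K>0$ with the following property. Let $w=w(x)\neq0$, let the $B_i$ be symmetric positive definite, and put $b=\max\{1,\|B_1\|,\dots,\|B_m\|\}$ and $A_i=\pi B_i|_\Pi$. Suppose that $(w,A_1,\dots,A_m)$ has shape $Z\in\mathcal K$ and that

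$$\delta:=\|x\|+b\|w\|\le\bar\delta.$$

Then the solution of (3.1) satisfies $f_i(R_x(v))<f_i(x)+\sigma\tau$ for all $i$. The unit step gives $\langle v,y_i\rangle>0$, and the quantities after this step and the BFGS update satisfy

$$\|v\|+\|x^{\rm new}-x\|\le K\|w\|,\qquad b^{\rm new}\le b+K,$$

$$\|Z^{\rm new}-\Phi(Z)\|+\Big|\frac{\|w^{\rm new}\|}{\|w\|}-\rho(Z)\Big|\le K\delta.$$

*Proof.* On $\mathcal K$, the matrices $A_i$ and $\bar A^{-1}$ are bounded, and $q_i$ and $\rho$ are bounded away from zero. In particular, $\|s\|$ is comparable to $\|w\|$.

First, we locate $v$. The numbers $\langle g_i(x),v\rangle$ are negative, and their average with weights $\lambda_i(x)$ is $\langle w,v\rangle$. Each of them is therefore $O(\|w\|\|v\|)$. Since the differences $g_i-g_m$ form a basis of $\Pi^\perp$, we get $v-\pi v=O(\|w\|\|v\|)$. Hence

$$\pi B_iv=A_i\pi v+O(\delta\|v\|),\qquad\langle B_iv,v\rangle=\langle A_i\pi v,\pi v\rangle+O(\delta\|v\|^2). \tag{6.9}$$

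For small $\bar\delta$, inequality (3.4) with the weights $\lambda(x)=\lambda+O(\delta)$ now gives $v=O(\|w\|)$. By (3.2),

$$\sum_{i<m}(\lambda_i'-\lambda_i(x))(g_i(x)-g_m(x))=-w-\sum_i\lambda_i'B_iv=O(\delta),$$

so $\lambda'=\lambda+O(\delta)$. Projecting (3.2) onto $\Pi$ gives $w+\bar A\pi v=O(\delta\|w\|)$. Thus

$$v=s+O(\delta\|w\|). \tag{6.10}$$

Second, we test the unit step. We have $\tau=-\frac12(\bar q+O(\delta))\|v\|^2$ and $H_i(x)=I+O(\delta)$. By (2.2) and (3.3),

$$f_i(R_x(v))-f_i(x)-\sigma\tau\le\tfrac12\big(1-q_i-(1-\sigma)\bar q+O(\delta)\big)\|v\|^2.$$

By (6.6), $1-q_i-(1-\sigma)\bar q\le-(1-\sigma)/2$. The right side is therefore negative for small $\bar\delta$.

Finally, we follow the update. By (2.3) and (6.10), $y_i=J_i(\bar x)s+O(\delta\|w\|)$. Then (6.7) gives

$$\pi y_i=s+\omega_is^\perp+O(\delta\|w\|),\qquad\langle v,y_i\rangle=(1+O(\delta))\|s\|^2>0.$$

Together with (6.9) and (6.10), this yields

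$$\pi\,\mathcal U(B_i,v,y_i)|_\Pi=A_i^++O(\delta),\qquad\|\mathcal U(B_i,v,y_i)\|\le b+\frac{\|y_i\|^2}{\langle v,y_i\rangle}=b+O(1).$$

Conjugation by $\mathcal T_v$ preserves the norm and changes the matrix by $O(b\|w\|)=O(\delta)$. By (6.8), (6.10) and $Dw(0)=\pi$, we also have $w^{\rm new}=w+s+O(\delta\|w\|)$. Since $\rho$ is bounded away from zero, the estimates follow. □

**Theorem 6.4.** Suppose that the torsion is not vectorial at $\bar x$, and let $\sigma\in(0,1)$. For every sufficiently large $\kappa$, there are $m=n-1$ smooth objectives and an open set $U\subset M$ whose closure contains $\bar x$, with the following properties.

(i) The point $\bar x$ is a regular Pareto critical point, and $H_i(\bar x)=I$ for all $i$.

(ii) For every $x_0\in U$, every $\beta\in(0,1)$ and all weights $\eta_k\in[0,1]$, Algorithm 1 produces a regular run with $\alpha_k=1$ and $\langle s_k,y_{i,k}\rangle>0$ for all $i$ and $k$.

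(iii) Its limit satisfies $\frac12I\preceq H_i(x^*)\preceq2I$ and $\|J_i(x^*)\|\le K_0\kappa$, where $K_0$ depends only on the torsion and the metric at $\bar x$.

(iv) For some $c>0$ depending on the run,
$$d(x_k,x^*)\ge c\,(1-2\kappa^{-2})^k\qquad\text{for all }k\ge1.$$

*Proof.* We use the objectives constructed above, which satisfy (i).

First, we choose $P$ so that the first step leads close to the shape $Z_1$. Since $B_{i,0}=I$, we have $v_0=-w(x_0)$ and $\tau_0=-\frac12\|v_0\|^2$. Take $x_0=te_1$ with $t>0$ small. By (2.2), $f_i(R_{x_0}(v_0))-f_i(x_0)=\tau_0+O(t^3)<\sigma\tau_0$, so $\alpha_0=1$. Put $\chi=3P_1e_1+P_2e_2$. Taylor expansion gives

$$w(x_0)=te_1+t^2(\widehat w+\chi)+O(t^3),\qquad x_1=x_0+v_0+t^2\widehat R+O(t^3),$$

where the vectors $\widehat w$ and $\widehat R$ do not depend on $P$. Hence

$$x_1=O(t^2),\qquad w(x_1)=t^2\big(\pi(\widehat R-\widehat w)-\chi\big)+O(t^3). \tag{6.11}$$

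Choose $P_1,P_2$ so that the coefficient of $t^2$ is $(\kappa,\kappa^2+1-\nu)$. As $t\to0$, the matrix $B_{i,1}$ tends to $\mathcal U(I,e_1,J_i(\bar x)e_1)$. By (6.7), the $\Pi$-block of this limit is the matrix in (6.3) with $D_i=1$.

Write $w_k=w(x_k)$, and let $Z_k'$, $b_k$ and $\delta_k$ be the quantities of Lemma 6.3 along the run. We have shown that $Z_1'\to Z_1$ as $t\to0$. After enlarging $K$, there is $t_0>0$ such that, for $0<t<t_0$,

$$w_1\ne0,\qquad\langle s_0,y_{i,0}\rangle>0,\qquad\|Z_1'-Z_1\|<\delta_*,\qquad b_1<K,\qquad\|x_1\|<t.$$

By continuity, these conditions and the strict acceptance of the first unit step hold for all $x_0$ in an open neighborhood $U_t$ of $te_1$. Put $U=\bigcup_{0<t<t_0}U_t$.

Second, we show by induction that, if $t_0$ is small, then for all $k\ge1$

$$w_k\neq0,\qquad Z_k'\in\mathcal K,\qquad\delta_k\le\bar\delta,\qquad K\delta_k\le\min\{\delta_*,\kappa^{-2}/4\}. \tag{6.12}$$

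Suppose that this holds at the indices $1\le j<k$. By Lemma 6.3 and $f_i(x_j)\le C_i^j$, the unit step is accepted at each of them, whatever the weights. By (6.6),

$$1-2\kappa^{-2}\le\frac{\|w_{j+1}\|}{\|w_j\|}\le1-\kappa^{-2}\qquad(1\le j<k). \tag{6.13}$$

Lemma 6.2 gives $Z'_k\in\mathcal K$. Moreover, $b_k\le Kk$ and $\|x_k\|\le\|x_1\|+K\kappa^2\|w_1\|$. Since $k(1-\kappa^{-2})^{k-1}\le\kappa^2$, we obtain

$$\delta_k\le\|x_1\|+2K\kappa^2\|w_1\|=O(t_0),$$

uniformly in $k$. This proves (6.12).

Finally, (6.13) and Lemma 6.3 show that $s_k\to0$ and that $x_k$ converges to a point $x^*=O(t_0)$ with $w(x^*)=0$. For small $t_0$, this point is regular, $\frac12I\preceq H_i(x^*)\preceq2I$, and $\|J_i(x^*)\|\le\|J_i(\bar x)\|+1$. Since $\|\bar g_i\|\le2\kappa/\|\xi\|+1$, (2.4) completes the proof of (ii) and (iii). The map $w$ is Lipschitz near $\bar x$, so $\|w_k\|=O(d(x_k,x^*))$. Now (iv) follows from (6.13). □

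**Corollary 6.5.** Fix $\sigma,\beta\in(0,1)$ and $\eta_{\max}<1$. The following statements are equivalent.

(a) The torsion is vectorial at every point of $M$.

(b) For every $m$ and every smooth $F$, every regular run converges Q-superlinearly.

(c) There is $\bar\rho<1$ such that, for every $m$ and every smooth $F$, every regular run with $\frac12I\preceq H_i(x^*)\preceq2I$ for all $i$ has R-factor at most $\bar\rho$.

If $R$ is of second order, they are equivalent to $\widetilde\nabla=\nabla$. If, in addition, $\mathcal T$ is path independent and $M$ is not flat, they all fail.

*Proof.* Theorem 5.2 gives (a)⇒(b), and (b)⇒(c) is clear. Theorem 6.4 gives (c)⇒(a). The remaining assertions follow from Lemma 2.4. □

**Remark 6.6.** Suppose that (a) fails and $\eta_{\max}<1$. Consider all regular runs that satisfy the bounds of Theorem 5.1 with $h=2$ and a given large $\Gamma$. By Theorem 5.1, and Theorem 6.4 with $\kappa=\Gamma/K_0$, the supremum of their R-factors lies between

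$$1-\frac{2K_0^2}{\Gamma^2}\qquad\text{and}\qquad1-\frac{c}{\Gamma^2\log^2\Gamma}.$$

The exponent two is therefore optimal. We do not know whether the logarithm can be removed, or whether two objectives always suffice when $n>3$.

**Remark 6.7.** Theorem 6.4 does not contradict [6, Theorem 6.4], which assumes that the matrices approximate the Hessians. Uniform positive definiteness [6, (6.5)] cannot replace that assumption. Indeed, suppose that all eigenvalues below $a_0\le1$ are raised to $a_0$ after each update. This does not increase $b_k$ and changes the shape by $O(a_0)$. If $a_0$ is small compared with $\delta_*$, the same proof still gives (i)–(iv).

The slow convergence is caused by the updates themselves. If one keeps $B_i=I$ on the same problem, then $v=-w(x)$, and (6.8) gives $\|w(R_x(v))\|=O(\|x\|\,\|w(x)\|)$ near $\bar x$.

We close with two families of transports that are used in computation.

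**Example 6.8.** On a matrix Lie group with a left-invariant metric, let

$$R_x(v)=x\exp(x^{-1}v),\qquad L(x,y)\xi=yx^{-1}\xi.$$

The resulting transport is isometric and path independent, and it satisfies (2.1) exactly. Left-invariant fields are $\widetilde\nabla$-parallel, so $\operatorname{Tor}(u,v)=-[u,v]$ on the Lie algebra. The statements of Corollary 6.5 therefore hold for abelian groups. They also hold, despite nonzero torsion, for the group of maps $z\mapsto az+b$ of $\mathbb R^N$ with $a>0$. They fail for $SO(N)$ with $N\ge3$ and for $SE(N)$ with $N\ge2$.

For an explicit instance, regard $S^3$ as the group of unit quaternions $x=x^0+x^1\mathbf i+x^2\mathbf j+x^3\mathbf k$. Here $R$ is the Riemannian exponential map. At $\bar x=1$, take $(e_1,e_2,e_3)=(\mathbf i,\mathbf j,\mathbf k)$, so that $\xi=\mathbf k$. With $\omega_1,\omega_2$ from (6.1) for $m=2$, take $f_i^0=-x^0+\omega_ix^3$. When $P=0$, the first step maps $e^{t\mathbf i}$ to $e^{(t-\sin t)\mathbf i}$, so $\widehat R=\widehat w$ in (6.11). Hence, for large $\kappa$, the conclusions of Theorem 6.4 hold for the two cubic polynomials

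$$f_i(x)=-x^0+\omega_ix^3-\frac\kappa3(x^1)^3-(\kappa^2+1-\nu)(x^1)^2x^2,\qquad i=1,2.$$

**Example 6.9.** Give the Stiefel manifold $\mathrm{St}(p,N)=\{X\in\mathbb R^{N\times p}:X^TX=I\}$, $2\le p<N$, the Euclidean or the canonical metric. For a tangent vector $V$ at $X$, put

$$W(V)=(I-\tfrac12XX^T)VX^T-XV^T(I-\tfrac12XX^T).$$

This matrix is skew-symmetric, and $W(V)X=V$. Thus $R_X(V)=e^{W(V)}X$ and $\mathcal T_V\xi=e^{W(V)}\xi$ define a retraction and an isometric transport that satisfy (2.1) exactly. Here $\widetilde\nabla_VY=DY[V]-W(V)Y$, so

$$\operatorname{Tor}(U,V)=W(V)U-W(U)V.$$

Let $E_{jl}$ be the matrix units of $\mathbb R^{N\times p}$. At $X=E_{11}+\dots+E_{pp}$ we find $\operatorname{Tor}(E_{N1},E_{N2})=E_{12}-E_{21}$, so the torsion is not vectorial.

Replacing $e^W$ by $(I-W/2)^{-1}(I+W/2)=e^W+O(\|W\|^3)$ gives the Cayley retraction of [17] and the isometric transport of [20]. This change preserves both (2.1) and the torsion. Theorem 6.4 therefore applies to both choices.
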